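\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{de}{Definition}

\title{Universal Dynamics and Undecidability in\\ Statistical Inference from Unparsed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the iterative maximization (IM) algorithm,
which estimates log-linear grammars from unparsed data, settles on a
distribution over parses. Its complete-data counterpart, iterative
scaling, always does. We show that IM can instead reproduce the phase
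portrait of any polynomial differential equation with rational
coefficients. For each such equation there is a finite model with two
sentences in which every IM sequence is asymptotic to an exact solution,
although the log-likelihood is concave and increases to its supremum.
Parse probabilities can therefore oscillate from almost every start, or
fill out a strange attractor. Whether IM converges from the uniform start
is undecidable, indeed $\Pi^0_3$-complete. When it does converge, the
limiting probability of a reading can be a non-computable number.
\end{abstract}

\renewcommand{\abstractname}{Zusammenfassung}
\begin{abstract}
Wir untersuchen das Langzeitverhalten des IM-Algorithmus zur Sch\"atzung
log-linearer Grammatiken aus ungeparsten Daten. Schon bei zwei S\"atzen
und konkaver Log-Likelihood k\"onnen die gesch\"atzten Verteilungen jeder
polynomialen Differentialgleichung mit rationalen Koeffizienten folgen.
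Ob sie konvergieren, ist unentscheidbar, und ihr Grenzwert muss nicht
berechenbar sein.
\end{abstract}

\section{Introduction}

A probabilistic grammar is trained so that it can choose among the
analyses of a sentence. The product of training is thus a distribution
over parses, and one would like this distribution to stabilize as training
goes on. For log-linear grammars estimated from parsed data
(\cite{Abney}) it does. On a finite space, the distributions computed by
iterative scaling converge to the maximum entropy solution
(\cite{DR}, \cite{DDL}), even when the parameters go to infinity. Riezler
\cite{Riezler} carried iterative scaling over to unparsed data. His
iterative maximization (IM) algorithm takes one scaling step for each
E-step of the EM algorithm \cite{DLR}. It was used in \cite{RPKJ} to train
a grammar of German on about 36,000 sentences, and combinations of EM with
iterative scaling also underlie the latent maximum entropy method of
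\cite{WSZ}.

IM is described in \cite{Riezler} as converging to a local maximum. The
theorems behind this description say, as those of \cite{Wu} do for EM,
that the likelihood increases and that limit points of the parameter
sequence are critical. They leave open what happens to the parse
distribution when the parameters have no limit point, as is the case
whenever the probability of some tree tends to zero. There is reason to
expect a good answer. By the recent non-oscillation theorem of
\cite[Theorem 1.1]{DJK}, the parse distribution of a finite model
converges along every gradient flow line of the log-likelihood, bounded or
not\footnote{The log-likelihood and the sets $\{\lambda:p_\lambda(x)>c\}$
are definable in the real exponential field, which is o-minimal, so a flow
line enters and leaves each such set finitely often. For convergence
results on EM based on definability see \cite{Noll}.}. Near a solution, an
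IM step is essentially a gradient step in which each coordinate is divided
by the expected count of its property.

Our aim is to show that this rescaling makes the long-run behaviour of IM
essentially arbitrary. The main result, Theorem \ref{universal}, turns a
given differential equation into a finite model such that, from every
start, the IM distributions shadow an exact solution of the equation for
all time. We deduce persistent oscillation and chaos. We also determine
the exact degree of unsolvability of the convergence problem, and the set
of numbers that can occur as limiting probabilities. In all our models the
log-likelihood is \emph{concave} and tends to its global supremum. The
effect is therefore different from the sensitivity to local maxima that is
called chaotic in \cite{RPKJ}.

Isolated examples of non-convergent ascent are well known. Boyles
\cite{Boyles} designed a generalized EM update whose iterates accumulate
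on a circle, Vaida \cite{Vaida} exhibited an EM algorithm that cycles
among finitely many stationary points, and Bolte and Pauwels \cite{BP}
built smooth convex functions on which standard methods do not converge.
Gradient curves of singular metrics can also oscillate (\cite{Grandjean};
see also \cite[Sect.~9]{DJK}). The idea of embedding arbitrary dynamics in
a restricted class of systems goes back at least to \cite{Smale}, and is
used for potential wells in \cite{Tao}. The result closest in spirit to
ours is the Turing completeness of continuous-time replicator dynamics in
matrix games \cite{AFP}, where the simulation runs on an invariant
submanifold. Here we deal with a discrete algorithm that has no adjustable
step size and monotonically maximizes a concave analytic function, and we
control all of its orbits.

We proceed as follows. Section \ref{IM} recalls the algorithm and gives a
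small example. Section \ref{Twin} introduces the class of models that we
use. Universality and its consequences are stated in Sect.~\ref{Results},
and Sect.~\ref{Conclusion} discusses their scope. The proofs are collected
in the appendix.

\section{Iterative Maximization for Finite Programs}\label{IM}

A \emph{finite model} consists of a finite set $\X$ of proof trees,
partitioned into the sets $X(y)$ of parses of the queries (sentences) $y$;
positive rational relative frequencies $\tilde p(y)$; and property
functions $\nu_1,\dots,\nu_n:\X\to\N$, none identically zero, whose sum is
a constant $M$. For $\lambda\in\R^n$ put
\[
p_\lambda(x)=Z_\lambda^{-1}e^{\lambda\cdot\nu(x)},\qquad
p_\lambda(y)=\sum_{x\in X(y)}p_\lambda(x),\qquad
L(\lambda)=\sum_y\tilde p(y)\ln p_\lambda(y),
\]
where $Z_\lambda$ normalizes. The completed data are
$\hat p_\lambda(x)=\tilde p(y)\,p_\lambda(x|y)$ for $x\in X(y)$. We write
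$p[f]$ for the expectation of $f$ under $p$, and call a subset of $X(y)$ a
\emph{reading} of $y$.

This is the setting of \cite{Riezler} with a uniform reference
distribution and a constant property sum\footnote{Every finite model comes
from a non-recursive constraint logic program. Take unit clauses
$t_1,\dots,t_n$ and, for each $x\in X(y)$, a clause with head $s(Z)$ whose
body consists of $Z=y$, $W=x$ and $\nu_i(x)$ copies of each $t_i$. Under a
fixed selection rule, the proof trees of $s(Z)\,\&\,Z=y$ correspond to
$X(y)$, and $\nu_i$ counts the uses of $t_i$.}. In this setting the
algorithm has the closed form used in \cite{RPKJ}.

\begin{de}[Iterative maximization]
Let $\M(\lambda)=\lambda+\gamma(\lambda)$, where
\[
\gamma_i(\lambda)=\frac1M\ln\frac{\hat p_\lambda[\nu_i]}{p_\lambda[\nu_i]} .
\]
The IM sequence with start $\lambda^{(0)}$ is given by
$\lambda^{(k+1)}=\M(\lambda^{(k)})$ and $p^{(k)}=p_{\lambda^{(k)}}$. We say
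that IM \emph{converges} if the distributions $p^{(k)}$ do. The
\emph{uniform start} is $\lambda^{(0)}=0$.
\end{de}

The lower bound on the gain in log-likelihood proved in the appendix of
\cite{Riezler}, evaluated at its maximizer, reads
\begin{equation}\label{ascent}
L(\M(\lambda))-L(\lambda)\ \ge\
\sum_{i=1}^n\frac{\hat p_\lambda[\nu_i]}{M}
\ln\frac{\hat p_\lambda[\nu_i]}{p_\lambda[\nu_i]}\ \ge\ 0 .
\end{equation}
The middle term is the relative entropy of two probability vectors.

Let us begin with an example. The model of Table \ref{small} has eight
proof trees and five properties. The corpus may be any one in which both
queries occur and $y_1$ is at least as frequent as $y_2$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|cc|cccccc}
 & \multicolumn{2}{c|}{$X(y_1)$} & \multicolumn{6}{c}{$X(y_2)$}\\
 & $x_1$&$x_2$&$x_3$&$x_4$&$x_5$&$x_6$&$x_7$&$x_8$\\ \hline
$\nu_1$&5&1&5&1&6&4&2&0\\
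$\nu_2$&1&5&1&5&0&2&4&6\\
$\nu_3$&3&1&3&1&8&6&6&4\\
$\nu_4$&1&3&1&3&4&6&6&8\\
$\nu_5$&8&8&8&8&0&0&0&0
\end{tabular}
\caption{A model on which IM almost never converges}\label{small}
\end{table}

\begin{proposition}\label{example}
In the model of Table \ref{small}, the sequence $p^{(k)}(x_1|y_1)$ fails to
converge for Lebesgue-almost every start $\lambda^{(0)}\in\R^5$.
\end{proposition}

In this example $y_2$ has a copy of each parse of $y_1$, together with
some surplus parses. The next section isolates this structure.

\section{Twin Models}\label{Twin}

\begin{de}[Twin model]
Let $A,B$ be non-empty finite sets, $R\ge1$ an integer, and
$\alpha:A\to\N^n$, $\beta:B\to\mathbb Z^n$ maps such that for all $i,a,b$
\[
\alpha_i(a)\ge1,\qquad \alpha_i(a)+\beta_i(b)\ge0,\qquad
\sum_i\alpha_i(a)=M,\qquad \sum_i\beta_i(b)=0,
\]
and such that some $\beta_i$ is a non-zero constant. The associated twin
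model has two queries. The set $X(y_1)$ is $A\times\{1,\dots,R\}$, with
property vector $\alpha(a)$. The set $X(y_2)$ consists of a copy of
$X(y_1)$ and of $A\times B$, where $(a,b)$ has property vector
$\alpha(a)+\beta(b)$. The frequency $\omega=\tilde p(y_2)$ lies in
$(0,\frac12]$.
\end{de}

Table \ref{small} is a twin model with $|A|=|B|=2$ and $R=1$. Its two
vectors $\beta(b)$ are $(1,-1,5,3,-8)$ and $(-1,1,3,5,-8)$.

The parses of $y_1$ are governed by the distribution
$Q_\lambda(a)\propto e^{\lambda\cdot\alpha(a)}$ on $A$. The relative weight
of the surplus parses is
\[
\eps(\lambda)=\frac1R\sum_{b\in B}e^{\lambda\cdot\beta(b)} .
\]
We write $a_k\asymp b_k$ if $a_k/b_k$ stays between positive constants for
large $k$.

\begin{proposition}\label{twin}
In a twin model, $L=\omega\ln(1+\eps)-\ln(2+\eps)$ is concave in
$\lambda$. From every start, $\eps(\lambda^{(k)})$ decreases to $0$ and
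$\sup L-L(\lambda^{(k)})\asymp1/k$.
\end{proposition}

For $\omega=\frac12$ the corpus is fitted perfectly in the limit. As far as
the likelihood is concerned, IM has the single task of suppressing the
surplus parses. While doing so it also moves $Q_\lambda$. We shall see
that for small $\eps$ it takes Euler steps of size $\asymp1/k$ for the
equation
\begin{equation}\label{limit}
\dot\lambda_i=-\frac{f_i(\lambda)}{\mu_i(\lambda)},\qquad
f=\nabla\ln\eps,\qquad \mu_i=\frac1N\,Q_\lambda[\alpha_i],
\end{equation}
where the constant $N>0$ merely fixes the unit of time. The numerators
depend only on $\beta$ and the denominators only on $\alpha$, so they can
be designed separately.

\section{The Long-Run Behaviour of Iterative Maximization}\label{Results}

\subsection{Universality}

Let $\sigma(t)=1/(1+e^{-t})$; scalar functions act on vectors
coordinatewise. Let $\mathcal R$ be the ring of quotients of polynomials
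in $q_1,\dots,q_d$ with rational coefficients whose denominator is
positive on $[0,1]^d$. We regard its elements as functions of
$\theta\in\R^d$ by putting $q=\sigma(\theta)$. The ring is closed under
$\partial/\partial\theta_j=q_j(1-q_j)\,\partial/\partial q_j$, so its
elements are bounded together with all their derivatives. A
\emph{logistic field} is a vector field $V\in\mathcal R^d$.

\begin{theorem}[Universality]\label{universal}
Let $V$ be a logistic field on $\R^d$ with flow $\varphi_t$, and let
$\omega\in(0,\frac12]$ and $\eta>0$ be rational. From these data one can
compute a twin model with $\tilde p(y_2)=\omega$ and readings
$E_1,\dots,E_d$ of $y_1$ with the following property. There are a
continuous family $(p_q)_{q\in[0,1]^d}$ of distributions on $\X$ with
$p_q(E_j|y_1)=q_j$, and a continuous surjection $\Xi:\R^n\to\R^d$, such
that:
\begin{enumerate}
\item[(i)] For every start $\lambda^{(0)}$ there are times $t_k$ with
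$t_{k+1}-t_k\asymp1/k$ and
\[
p^{(k)}-p_{q(t_k)}\longrightarrow0,\qquad\text{where}\quad
q(t)=\sigma\bigl(\varphi_t(\Xi(\lambda^{(0)}))\bigr).
\]
\item[(ii)] A flow-invariant Borel set $S\subseteq\R^d$ is Lebesgue null
if and only if $\Xi^{-1}(S)$ is.
\item[(iii)] $|\Xi(0)|<\eta$.
\end{enumerate}
\end{theorem}

Thus every IM sequence follows one exact solution of
$\dot\theta=V(\theta)$ forever, on the time scale $t_k\asymp\ln k$. Every
solution is followed by some IM sequence, and what holds in the long run
for almost all solutions holds for almost all starts.

The theorem covers every polynomial field $P$ on $\R^d$ with rational
coefficients. Indeed, $\tanh\theta_j$ and $1/\cosh\theta_j$ lie in
$\mathcal R$, being $2q_j-1$ and $2q_j(1-q_j)$ divided by
$q_j^2+(1-q_j)^2$. Hence for $D\ge\deg P$ the field
\begin{equation}\label{poly}
V_j(\theta)=\frac{P_j(\sinh\theta)}{\cosh\theta_j\,\prod_i\cosh^D\theta_i}
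\end{equation}
is logistic. In the coordinates $u=\sinh\theta$ it is $P$ times a positive
smooth function, so its forward orbits are exactly the maximal forward
orbits of $\dot u=P(u)$.

The construction has three ingredients. First, a parse of $y_1$ records
the outcomes of many coins, whose log-odds are the $\theta_j$. Second, the
denominators in \eqref{limit} can be made arbitrary positive polynomials
in the coin probabilities, and with two kinds of coin the reciprocals of
these polynomials span $\mathcal R$. This lets us prescribe an attracting
invariant manifold of \eqref{limit} on which $\dot\theta=V(\theta)$ holds
exactly. Third, further properties make $\eps$, and with it the
discretization error, decay faster than solutions of $V$ can separate.

\subsection{Oscillation and Chaos}

By Theorem \ref{universal}, the set of accumulation points of $p^{(k)}$ is
a homeomorphic copy of the limit set of $q(t)$. Here are two instances.

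\begin{corollary}\label{chaos}
\begin{enumerate}
\item[(a)] There is a twin model in which, for almost every start, the
accumulation points of $p^{(k)}$ form a circle, and the most probable
parses of $y_1$ lie infinitely often inside and infinitely often outside a
fixed reading.
\item[(b)] There is a twin model in which, for a set of starts of positive
measure, the accumulation points of $p^{(k)}$ form a homeomorphic copy of
the Lorenz attractor.
\end{enumerate}
\end{corollary}

\subsection{Undecidability}

One might hope at least to recognize the bad models, or to compute the
limit in the good ones. The next theorem excludes both, even for the
uniform start recommended in \cite{RPKJ}.

\begin{theorem}\label{compute}
From a program that computes a sequence of rationals
$\pi_1,\pi_2,\ldots\in(0,1)$, bounded away from $0$ and $1$, one can
compute a twin model with $\omega=\frac12$ and a reading $E$ of $y_1$ such
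that, from the uniform start,
\[
\liminf_k p^{(k)}(E|y_1)=\liminf_i\pi_i,\qquad
\limsup_k p^{(k)}(E|y_1)=\limsup_i\pi_i ,
\]
and IM converges if and only if $(\pi_i)$ does.
\end{theorem}

A real number is \emph{limit-computable} if it is the limit of a
computable sequence of rationals. Chaitin's halting probability is a
limit-computable number that is not computable.

\begin{corollary}\label{undecidable}
Consider IM on finite models from the uniform start.
\begin{enumerate}
\item[(a)] The set of models on which IM converges is $\Pi^0_3$-complete.
In particular, neither it nor its complement is recursively enumerable.
\item[(b)] Given a model and a reading $E$ of $y_1$, with the promise that
IM converges and that $\lim p^{(k)}(E|y_1)\in\{\frac14,\frac34\}$, it is
undecidable which value is taken.
\item[(c)] A number in $(0,1)$ is the limiting conditional probability of
a reading, in some model on which IM converges, if and only if it is
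limit-computable.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{Conclusion}

We have shown that passing from parsed to unparsed data turns iterative
scaling from an algorithm that always converges into one that can follow
any rational polynomial dynamics and carry out any computation. Two
sentences and a concave likelihood suffice. Consequently no effectively
checkable condition characterizes the models on which IM converges, and a
stable likelihood does not certify a stable ranking of parses.

These are worst-case results. Apart from Table \ref{small}, our models are
very large, and all of them rely on two sentences having parses with
identical property vectors. The motion takes place in directions that the
likelihood does not determine. We make no claim about how often it occurs
for natural grammars. Our proofs concern IM as defined in \cite{Riezler},
and do not cover penalized likelihoods or EM with an exact M-step. Whether
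universality persists for every fixed number of scaling steps per E-step
is a natural question for further work.

\appendix

\section{Universality and Undecidability: Lemmas and Proofs}

Throughout, $|\cdot|$ is the Euclidean norm unless stated otherwise, $C$
denotes constants that may change from line to line, and a superscript $+$
on a variable denotes its value after one IM step. We use the following
observation several times.

\begin{lemma}\label{drift}
Let $h_k>0$, $\sum h_k=\infty$ and $U_{k+1}-U_k\to0$. Suppose that for some
$u\in\R$ and $c>0$ we have $U_{k+1}\le U_k-ch_k$ whenever $k$ is large and
$U_k\ge u$. Then $\limsup U_k\le u$.
\end{lemma}

\begin{proof}
The sequence is below $u$ infinitely often. From then on it can exceed $u$
by no more than a single increment.
\end{proof}

\subsection{The IM Step in a Twin Model}

Let $f$, $\mu$ and $N$ be as in \eqref{limit}, and put
\[
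s=\ln\eps,\qquad c_+=\frac{\eps}{2+\eps},\qquad
c_-=\frac{\omega\eps}{1+\eps},\qquad
h=\frac{c_+-c_-}{MN}
=\frac{\eps\,(1-2\omega+(1-\omega)\eps)}{MN(1+\eps)(2+\eps)} .
\]
Let $r=1$ if $\omega<\frac12$, and $r=2$ if $\omega=\frac12$. Then $h>0$,
and as $\eps\to0$ we have $h\asymp\eps^r$ and $dh/ds=(r+O(\eps))h$. Along
an IM sequence we write $\eps_k$, $h_k$ for the values at $\lambda^{(k)}$,
and $t_k=\sum_{i<k}h_i$.

Lemma \ref{step} identifies $h$ as the step size of IM. We prove it
together with Proposition \ref{twin}.

\begin{lemma}\label{step}
In a twin model,
\begin{equation}\label{exact}
\gamma_i=-hf_i\int_0^1
\frac{d\tau}{\mu_i+(c_-+\tau(c_+-c_-))f_i/N}.
\end{equation}
Uniformly on $\{\eps\le1\}$,
\begin{equation}\label{euler}
\gamma_i=-h\Bigl(\frac{f_i}{\mu_i}+O(\eps)\Bigr),\qquad
s^+=s-h\Bigl(\sum_i\frac{f_i^2}{\mu_i}+O(\eps)\Bigr).
\end{equation}
From every start, $h_k\asymp1/k$. Preimages of null sets under $\M$ are
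null.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step} and Proposition \ref{twin}]
The sets $X(y_1)$, its copy, and $A\times B$ have weights in the ratio
$1:1:\eps$, which gives the formula for $L$. As a function of $s$, $-L$ has
first derivative $c_+-c_->0$ and second derivative
$2\eps/(2+\eps)^2-\omega\eps/(1+\eps)^2\ge0$. Since $s$ is convex in
$\lambda$, $L$ is concave.

On each of the three sets the component $a$ has law $Q_\lambda$. On the
third, $b$ has law proportional to $e^{\lambda\cdot\beta(b)}$, under which
$\beta$ has mean $f$. Therefore
\[
p_\lambda[\nu_i]=N\mu_i+c_+f_i,\qquad
\hat p_\lambda[\nu_i]=N\mu_i+c_-f_i ,
\]
and \eqref{exact} follows. The functions $\mu_i$ and $f_i$ are bounded with
bounded derivatives, and $N\mu_i+cf_i\ge1-c$ for $0\le c\le1$. This gives
the first part of \eqref{euler}. The second follows from
$s^+-s=f\cdot\gamma+O(|\gamma|^2)$ and $h=O(\eps)$.

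By \eqref{ascent}, $\eps_k$ is non-increasing. As $L$ is bounded above,
\eqref{ascent} and Pinsker's inequality give $(c_+-c_-)f_i\to0$ for all
$i$. One of the $f_i$ is a non-zero constant, so $\eps_k\to0$. For the same
reason $\sum_if_i^2/\mu_i\asymp1$. By \eqref{euler},
$\eps_{k+1}^{-r}-\eps_k^{-r}\asymp h_k\eps_k^{-r}\asymp1$, whence
$h_k\asymp\eps_k^r\asymp1/k$. Integrating $c_+-c_-$ over $s$ gives
$\sup L-L(\lambda^{(k)})\asymp\eps_k^r$.

Finally, $\M$ is real analytic and $D\M=I+O(h)$ by \eqref{exact}. Its
Jacobian determinant is thus not identically zero, so $\M$ is a local
diffeomorphism off a closed null set. The last claim follows.
\end{proof}

The small example can now be checked by hand.

\begin{proof}[Proof of Proposition \ref{example}]
Take $N=1$ and put
\[
\theta=2(\lambda_1-\lambda_2)+\lambda_3-\lambda_4,\quad
z=\lambda_1-\lambda_2+\lambda_3-\lambda_4,\quad
u=\tanh\theta,\quad v=\tanh z .
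\]
Then $p_\lambda(x_1|y_1)=(1+u)/2$, and
\[
\mu=(3+2u,\,3-2u,\,2+u,\,2-u,\,8),\qquad f=(v,\,-v,\,4+v,\,4-v,\,-8).
\]
By \eqref{euler}, $\theta^+=\theta+h(2\Omega_1+\Omega_2+O(\eps))$ and
$z^+=z+h(\Omega_1+\Omega_2+O(\eps))$, where
\[
\Omega_1=-\frac{6v}{9-4u^2},\qquad \Omega_2=\frac{8u-4v}{4-u^2}.
\]
Suppose $u_k\to u_*$. At $u=u_*$, the function $\Omega_1+\Omega_2$ is
affine and strictly decreasing in $v$. By Lemma \ref{drift}, applied to
$\pm z_k$, the sequence $v_k$ tends to the point $v_*\in[-1,1]$ nearest to
its zero.

If $u_*=1$, that zero is $20/19$. Then $v_*=1$ and
$2\Omega_1+\Omega_2\to-16/15$, so $\theta_k\to-\infty$, a contradiction.
The case $u_*=-1$ is symmetric. Hence $\theta_k$ has a finite limit, and
$2\Omega_1+\Omega_2=0$ at $(u_*,v_*)$. For $v=1$ and $|u|<1$ we have
$2\Omega_1\le-4/3$ and $\Omega_2<4/3$. So $v_*\ne1$, and likewise
$v_*\ne-1$. Thus also $\Omega_1+\Omega_2=0$, which forces $u_*=v_*=0$.

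By \eqref{exact}, the increment of $(\theta,z)$ is $h$ times a smooth
function of $(u,v,\eps)$ that is odd in $(u,v)$. As $(\theta,z,\eps)\to0$
it therefore equals
\[
h\left(\begin{pmatrix}2&-7/3\\2&-5/3\end{pmatrix}+o(1)\right)
\begin{pmatrix}\theta\\z\end{pmatrix}.
\]
The matrix has trace $1/3$ and determinant $4/3$, so its eigenvalues have
positive real part. Hence some positive definite quadratic form in
$(\theta_k,z_k)$ is eventually non-decreasing. Convergence to the origin
then requires $\theta_k=z_k=0$ for some $k$. By Lemma \ref{step} this
happens only for a null set of starts.
\end{proof}

\subsection{Construction of the Universal Model}\label{construction}

For each $j\le d$ take $N$ \emph{coins}, each with one head and one tail,
and $N$ three-sided \emph{dice}, each with two heads and one tail. Let $A$
be the set of joint outcomes, and $S_j(a)$ the number of heads among the
$2N$ objects of index $j$. Under the law proportional to
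$\exp(\sum_j\theta_jS_j)$ all objects are independent. With
$q=\sigma(\theta)$, a coin shows heads with probability $q_j$, and a die
with probability $\tilde q_j=2q_j/(1+q_j)$. Call this law $Q^q$. It
extends smoothly to $q\in[0,1]^d$.

A \emph{mass} is a polynomial $g(q,\tilde q)$ with rational coefficients
that is positive on $[0,1]^{2d}$. Substituting for $\tilde q$ makes it an
element of $\mathcal R$. Lemma \ref{mass} shows that masses are available
as denominators in \eqref{limit}.

\begin{lemma}\label{mass}
For every mass $g$ there are an integer $D$ and a positive
rational-valued function $G$ of the first $D$ coins and $D$ dice of each
index such that $Q^q[G]=g(q,\tilde q)$ for all $q$ and all $N\ge D$.
\end{lemma}

\begin{proof}
In each monomial of $g$ replace $q_j^m$ by $\binom Sm/\binom Dm$, where $S$
counts the heads among the first $D$ coins of index $j$. Treat
$\tilde q_j^m$ in the same way with the dice. By independence the result
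$G$ has the required mean. Since $\binom Sm/\binom Dm=(S/D)^m+O(1/D)$
uniformly in $S$, it is positive for large $D$.
\end{proof}

Let $\mathcal C\subset\mathcal R$ be the set of non-empty finite sums of
reciprocals of masses. Lemma \ref{solve} is the reason for having dice as
well as coins, and it is what makes the simulation exact.

\begin{lemma}\label{solve}
Let $\rho,T\in\mathcal R$ with $\frac14\le\rho\le\frac34$, and let
$\Lambda>0$. There are $a^{(1)},a^{(0)}\in\mathcal C$, both at least
$\Lambda$, with $a^{(0)}(1-\rho)-a^{(1)}\rho=T$.
\end{lemma}

\begin{proof}
The set $\mathcal C$ is closed under sums and products. It contains the
positive rationals and the reciprocals of all rational polynomials in $q$
that are positive on the cube. It also contains
\[
\frac1{1-\tilde q_j/2}=1+q_j .
\]
So $\mathcal C-\mathcal C$ is a ring containing generators of $\mathcal R$,
and equals $\mathcal R$. Write $\rho=P_1/(P_0+P_1)$ with polynomials
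$P_0,P_1$ positive on the cube, and $(P_0+P_1)T=T_0-T_1$ with
$T_0,T_1\in\mathcal C$. Add the same large integer to $T_0$ and $T_1$, and
put $a^{(i)}=T_i/P_i$.
\end{proof}

\paragraph{Choice of the masses.}
Multiplying $V$ by a positive rational only rescales time, so we assume
$|V|\le\frac12$ and $\|DV\|\le1$. Define functions of $\theta$ by
\[
H_j=\frac1{1+q_j+\tilde q_j}+\frac1{3-q_j-\tilde q_j},\qquad
\rho_j^*=\frac12+\frac{V_j}{2H_j},\qquad
z_j^*=\ln\frac{\rho^*_j}{1-\rho^*_j}.
\]
Since $H_j\ge1$, we have $\frac14\le\rho_j^*\le\frac34$. The functions
$\rho_j^*$ and $\partial_iz_j^*$ lie in $\mathcal R$. Let
$\mathsf C(\theta)$ be the matrix with entries
$\mathsf C_{ji}=2H_i(2\delta_{ij}+\partial_iz_j^*)$. By Lemma \ref{solve}
choose $a_j^{(1)},a_j^{(0)}\in\mathcal C$ with
\begin{equation}\label{design}
\begin{aligned}
a_j^{(0)}(1-\rho_j^*)-a_j^{(1)}\rho_j^*&=2V_j+\nabla z_j^*\cdot V,\\
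a_j:=a_j^{(1)}+a_j^{(0)}&\ge4\bigl(24+\sup\|\mathsf C\|\bigr).
\end{aligned}
\end{equation}
Write $a_j^{(i)}=\sum_{l\in I_j^{(i)}}1/g_l$ with masses $g_l$ and disjoint
non-empty index sets $I_j^{(i)}$. Let $G_l$ be given by Lemma \ref{mass}.
Choose positive integers $\Gamma>\max_{l,a}G_l(a)$ and $K$ with
$K^2\ge3\Gamma$. Then choose $N$ so large that all $G_l$ are defined and
all entries of Table \ref{props} are integers not smaller than $2K$. The
integers $J\ge1$ and $R\ge1$ will be chosen last, in this order.

\paragraph{The model.}
Table \ref{props} lists the properties in groups, with their values
$\alpha$ and the linear forms in their parameters that we shall use. Each
group has a constant sum, and the coefficients of each linear form sum to
zero.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{l|l|l|l}
one group for & parameters & values $\alpha$ & linear forms\\ \hline
each $j\le d$ & $\lambda_{j1},\lambda_{j2}$ & $N+S_j,\ 3N-S_j$ &
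$\theta_j=\lambda_{j1}-\lambda_{j2}$\\[2pt]
each mass $g_l$ & $\lambda'_{l1},\lambda'_{l2},\lambda'_{l3}$ &
$2NG_l,\ 2NG_l,\ 4N(\Gamma-G_l)$ & $v_l=\lambda'_{l1}-\lambda'_{l2}$\\
 & & & $\zeta_l=\lambda'_{l1}+\lambda'_{l2}-2\lambda'_{l3}$\\[2pt]
each $i\le J$ & $\lambda''_{i1},\lambda''_{i2}$ & $2N,\ 2N$ &
$\psi_i=\lambda''_{i1}-\lambda''_{i2}$
\end{tabular}
\caption{Properties of the universal model}\label{props}
\end{table}

Choose positive integers $m_j^{(1)},m_j^{(0)}$ whose ratio is
$e^{z_j^*(0)}$. Put
\[
u_j^{(1)}=-\theta_j+\sum_{l\in I_j^{(1)}}v_l,\qquad
u_j^{(0)}=\theta_j+\sum_{l\in I_j^{(0)}}v_l,
\]
and
\begin{equation}\label{epsdef}
\eps(\lambda)=\frac1R\prod_{i\le J}e^{\psi_i}\,
\prod_{j\le d}\Bigl(m_j^{(1)}e^{u_j^{(1)}}+m_j^{(0)}e^{u_j^{(0)}}\Bigr)
\prod_l\bigl(e^{K\zeta_l}+e^{-K\zeta_l}\bigr).
\end{equation}
Expanding the product, with terms repeated according to their
coefficients, defines $B$ and $\beta$. We have $|\beta_i|\le2K$ and
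$\sum_i\beta_i=0$, and the components of $\beta$ in the last $J$ groups are
the constants $\pm1$. So this is a twin model.

Let $E_j$ consist of the parses of $y_1$ in which the first coin of index
$j$ shows heads. Let $p_q$ give probability $Q^q(a)/(2R)$ to each tree with
component $a$ in $X(y_1)$ and in its copy, and probability $0$ to
$A\times B$. Then $p_q(E_j|y_1)=q_j$. From Table \ref{props},
\begin{equation}\label{tilt}
Q_\lambda(a)\propto Q^{\sigma(\theta)}(a)\,
\exp\Bigl(2N\sum_l\zeta_lG_l(a)\Bigr),
\qquad\text{so}\qquad
p_\lambda=p_{\sigma(\theta)}+O(|\zeta|+\eps)
\end{equation}
uniformly in $\theta$.

\paragraph{The limit equation.}
Put
\[
z_j=u_j^{(1)}-u_j^{(0)}+z_j^*(0),\quad \rho_j=\sigma(z_j),\quad
w=z-z^*(\theta),\quad \Delta=\rho-\rho^*(\theta).
\]
Lemma \ref{field} shows that $\{w=0,\ \zeta=0\}$ is invariant under
\eqref{limit} and carries the field $V$.

\begin{lemma}\label{field}
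Under \eqref{limit}, with $\hat g_l=Q_\lambda[G_l]\in(0,\Gamma)$,
\begin{equation}\label{zeta}
\dot\zeta_l=-K\tanh(K\zeta_l)
\Bigl(\frac1{\hat g_l}+\frac1{\Gamma-\hat g_l}\Bigr).
\end{equation}
At points with $\zeta=0$,
\begin{equation}\label{thetaw}
\dot\theta_j=V_j+2H_j\Delta_j,\qquad
\dot w=-\bigl(\mathrm{diag}(a_j)+\mathsf C\bigr)\Delta,
\end{equation}
and
\begin{equation}\label{contract}
\tanh(w/2)\cdot\dot w\le-24\,|\tanh(w/2)|^2 .
\end{equation}
Moreover $\sum_if_i^2/\mu_i=J+\kappa_0(\theta,w,\zeta)$ with
$\kappa_0\ge0$. The functions $\dot\theta,\dot w,\dot\zeta,\kappa_0$ of
$(\theta,w,\zeta)$ depend neither on $J$ nor on $R$.
\end{lemma}

\begin{proof}
Differentiate the logarithm of \eqref{epsdef}. In the group of $\theta_j$
we get $f=(1-2\rho_j,\,2\rho_j-1)$, and at $\zeta=0$ we have
$\mu=(1+q_j+\tilde q_j,\,3-q_j-\tilde q_j)$. Hence at $\zeta=0$
\[
\dot\theta_j=(2\rho_j-1)H_j=V_j+2H_j\Delta_j .
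\]
In the group of $g_l$ put $T_l=K\tanh(K\zeta_l)$. Let $\varrho=\rho_j$ if
$l\in I_j^{(1)}$, and $\varrho=1-\rho_j$ if $l\in I_j^{(0)}$. Then
\[
f=(\varrho+T_l,\ -\varrho+T_l,\ -2T_l),\qquad
\mu=(2\hat g_l,\ 2\hat g_l,\ 4(\Gamma-\hat g_l)).
\]
This gives \eqref{zeta} and $\dot v_l=-\varrho/\hat g_l$. At $\zeta=0$ we
have $\hat g_l=g_l$, so
\[
\dot w_j=-2\dot\theta_j-a_j^{(1)}\rho_j+a_j^{(0)}(1-\rho_j)
-\nabla z_j^*\cdot\dot\theta .
\]
Substitute $\rho=\rho^*+\Delta$. The terms without $\Delta$ cancel by
\eqref{design}, and \eqref{thetaw} remains.

Next, $\Delta_j=\vartheta_j\tanh(w_j/2)$ with
\[
\vartheta_j=\frac{\rho_j^*(1-\rho_j^*)(1+e^{w_j})}
{1-\rho_j^*+\rho_j^*e^{w_j}} .
\]
This number lies between $\rho_j^*$ and $1-\rho_j^*$, hence in
$[\frac14,\frac34]$. So \eqref{contract} follows from
$a_j/4-\|\mathsf C\|\ge24$. Finally, each of the last $J$ groups has
$f=(1,-1)$ and $\mu=(2,2)$. It contributes $1$ to $\sum_if_i^2/\mu_i$ and
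does not affect the other $f_i$ and $\mu_i$.
\end{proof}

Lemma \ref{attract} shows that this manifold attracts every IM sequence.

\begin{lemma}\label{attract}
From every start, $\zeta_k\to0$ and $w_k\to0$.
\end{lemma}

\begin{proof}
The bracket in \eqref{zeta} is at least $4/\Gamma$, and $\eps_k\to0$. So
\eqref{euler} and Lemma \ref{drift}, applied to each coordinate of
$\pm\zeta$, give $\zeta_k\to0$. By \eqref{tilt}, $\mu$ differs from its
value at $\zeta=0$ by $O(|\zeta|)$. Also $z^*$ has bounded derivatives.
Hence $w_{k+1}-w_k$ is $h_k$ times the expression for $\dot w$ in
\eqref{thetaw}, up to $o(h_k)$. The function $U=\sum_j2\ln\cosh(w_j/2)$ has
gradient $\tanh(w/2)$ and bounded Hessian. By \eqref{contract},
\[
U_{k+1}\le U_k-h_k\bigl(24\,|\tanh(w_k/2)|^2-o(1)\bigr),
\]
and Lemma \ref{drift} gives $U_k\to0$.
\end{proof}

\subsection{Shadowing}

Attraction alone does not imply that IM follows a single solution for all
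time. For this we use the idea of asymptotic phase from the theory of
normally hyperbolic manifolds (\cite{Fenichel}). Since our step size
depends on the state and vanishes in the limit, we give a direct proof.

Linearize $(\dot w,\dot\zeta)$ in $(w,\zeta)$ at $0$. By Lemma \ref{field}
the resulting matrix is block triangular and bounded in $\theta$. By
\eqref{contract} and $4K^2/\Gamma\ge12$, both diagonal blocks have
symmetric part at most $-12I$. Put $Y=(w,c\,\zeta)$, with a constant $c$ so
large that in these coordinates the off-diagonal block has norm at most
$1$.

Call $(\theta,Y,s)$ the \emph{state} of $\lambda$. The affine map
$\lambda\mapsto(\theta,z,\zeta)$ is onto and does not involve
$\lambda''_{11}$, which enters $s$ additively. So the state map is a
surjective submersion. The laws of $a$ and of $b$ are determined by
$(\theta,Y)$. By \eqref{exact}, IM therefore acts on states, by a map of
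the form
\begin{equation}\label{state}
\theta^+=\theta+hF,\qquad Y^+=Y+hW,\qquad s^+=s-h\kappa ,
\end{equation}
which does not involve $R$. Here $F,W,\kappa$ are smooth functions of
$(q,Y,\eps)$ on the compact set $[0,1]^d\times\{|Y|\le1\}\times[0,1]$. To
see this for $W$ and $\kappa$, write the increments of $z^*$ and of $s$ as
integrals of their gradients along the step. In particular all derivatives
of $F,W,\kappa$ with respect to $(\theta,Y,\eps)$ are bounded. At the
points with $Y=0$ and $\eps=0$, Lemma \ref{field} gives
\begin{equation}\label{hyp}
F=V,\qquad W=0,\qquad
\tfrac12\bigl(\partial_YW+\partial_YW^{\top}\bigr)\le-11I,\qquad
\kappa\ge J .
\end{equation}
At the same points $\|\partial_YF\|$, $|\partial_\theta\kappa|$ and
$|\partial_Y\kappa|$ have a common bound $C_1\ge1$ that is
\emph{independent of $J$}. We now fix $J\ge\max(24,C_1)$.

Let $\chi=|Y|+\sqrt\eps$, and let $\mathcal U$ be the open set of states
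with $\chi<\chi_*$. Lemma \ref{phase} attaches a solution of $V$ to each
state in $\mathcal U$.

\begin{lemma}\label{phase}
If $\chi_*$ is small enough, then $\mathcal U$ is forward invariant, and
the limit $\xi=\lim_k\varphi_{-t_k}(\theta_k)$ exists for every initial
state in $\mathcal U$. It is continuous in that state and satisfies
$|\xi-\theta_0|\le C\chi_0$. For fixed $(Y_0,s_0)$, the map
$\theta_0\mapsto\xi$ is a $C^1$ diffeomorphism of $\R^d$.
\end{lemma}

\begin{proof}
\emph{Decay.} Note that $h=O(\chi^2)$. By \eqref{hyp},
$|Y^+|\le(1-11h)|Y|+O(h\chi^2)$. Since $\kappa\ge23$ for small $\chi$, also
$\sqrt{\eps^+}\le(1-11h)\sqrt\eps$. So $\chi^+\le(1-10h)\chi$ on
$\mathcal U$, and
\begin{equation}\label{decay}
\chi_k\le\chi_0e^{-10t_k}.
\end{equation}

\emph{Existence of the limit.} Write $\varphi_{-h}(\theta^+)=\theta+h\Psi$.
The function $\Psi(\theta,Y,\eps)$ is smooth with bounded derivatives, and
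equals $F-V$ at $\eps=0$. Hence $\Psi$ and $\partial_\theta\Psi$ are
$O(\chi)$. For $\xi_k=\varphi_{-t_k}(\theta_k)$ we have
\begin{equation}\label{xi}
\xi_{k+1}-\xi_k=\varphi_{-t_k}(\theta_k+h_k\Psi_k)-\varphi_{-t_k}(\theta_k).
\end{equation}
As $\|DV\|\le1$, the variational equations give
$\|D\varphi_{-t}\|\le e^t$ and $\|D^2\varphi_{-t}\|\le Ce^{2t}$. Thus
$|\xi_{k+1}-\xi_k|\le C\chi_0h_ke^{-9t_k}$. Comparison with an integral
shows that $\xi$ exists and $|\xi-\xi_k|\le C\chi_0e^{-9t_k}$. The $t_k$
are continuous in the initial state and increase to $\infty$, so they do so
uniformly on compact sets. Hence $\xi$ is continuous.

\emph{Derivatives.} Let $\delta$ denote differentiation along a unit vector
in the variable $\theta_0$, so that $\delta Y_0=0$ and $\delta s_0=0$. Put
$\mathcal N=|\delta\theta|+C_1|\delta Y|+|\delta s|/C_1$. Differentiate
\eqref{state}, using $\delta h=(r+O(\eps))h\,\delta s$ with $1\le r\le2$,
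$\delta\eps=\eps\,\delta s$, $|V|\le\frac12$ and \eqref{hyp}. For small
$\chi_*$ this gives
\begin{align*}
|\delta\theta^+|&\le|\delta\theta|
+h\bigl(|\delta\theta|+C_1|\delta Y|+|\delta s|\bigr)+Ch\chi\mathcal N,\\
|\delta Y^+|&\le(1-10h)|\delta Y|+Ch\chi\mathcal N,\\
|\delta s^+|&\le(1-Jh)|\delta s|
+hC_1\bigl(|\delta\theta|+|\delta Y|\bigr)+Ch\chi\mathcal N .
\end{align*}
Adding these with weights $1$, $C_1$ and $1/C_1$ yields
\[
\mathcal N^+-\mathcal N\le
h\Bigl(2|\delta\theta|+(1-9C_1)|\delta Y|
+\bigl(1-\tfrac J{C_1}\bigr)|\delta s|+C\chi\mathcal N\Bigr)\le3h\mathcal N .
\]
So $\mathcal N_k\le e^{3t_k}$, and
$|\delta t_k|\le C\sum_{i<k}h_ie^{3t_i}\le Ce^{3t_k}$. The inequality for
$\delta Y$ and \eqref{decay} then give
\[
|\delta Y_k|\le C\chi_0\sum_{i<k}h_ie^{-7t_i}e^{-10(t_k-t_{i+1})}
\le C\chi_0e^{-7t_k}.
\]
Consequently
$|\delta(h_k\Psi_k)|\le Ch_k(\chi_k\mathcal N_k+|\delta Y_k|)
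\le C\chi_0h_ke^{-7t_k}$. The derivative of \eqref{xi} is
\begin{multline*}
\bigl(D\varphi_{-t_k}(\theta_k+h_k\Psi_k)-D\varphi_{-t_k}(\theta_k)\bigr)
\delta\theta_k\\
+D\varphi_{-t_k}(\theta_k+h_k\Psi_k)\,\delta(h_k\Psi_k)
-\bigl(V(\xi_{k+1})-V(\xi_k)\bigr)\delta t_k .
\end{multline*}
Each of the three terms is at most $C\chi_0h_ke^{-5t_k}$. The
differentiated series thus converges locally uniformly, and
$\|\partial\xi/\partial\theta_0-I\|\le C\chi_0\le\frac12$ on all of $\R^d$.
A $C^1$ map with this property is a diffeomorphism of $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
By Proposition \ref{twin} and Lemma \ref{attract}, the state of every IM
sequence enters $\mathcal U$. So
$\Xi(\lambda^{(0)})=\lim_k\varphi_{-t_k}(\theta_k)$ exists for every start,
and
\begin{equation}\label{equiv}
\Xi(\lambda^{(k)})=\varphi_{t_k}\bigl(\Xi(\lambda^{(0)})\bigr).
\end{equation}
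Since $\mathcal U$ is open, \eqref{equiv} and Lemma \ref{phase} show that
$\Xi$ is continuous. It is onto by the last assertion of that lemma.

(i) By \eqref{equiv} and Lemma \ref{phase},
$|\theta_k-\varphi_{t_k}(\Xi(\lambda^{(0)}))|\le C\chi_k\to0$. Now use
\eqref{tilt} and $h_k\asymp1/k$.

(ii) Let $S'$ be the set of $\lambda$ whose state lies in $\mathcal U$ and
for which $\Xi(\lambda)\in S$. The state map is a surjective submersion. By
Lemma \ref{phase} and Fubini's theorem, $S'$ is therefore null if and only
if $S$ is. For invariant $S$, \eqref{equiv} gives
$\Xi^{-1}(S)=\bigcup_{k\ge0}\M^{-k}(S')$. By Lemma \ref{step} this set is
null if and only if $S'$ is.

(iii) At $\lambda=0$ we have $\theta=0$, $Y=0$ and $\eps=|B|/R$. For large
$R$ this state lies in $\mathcal U$, and $|\Xi(0)|\le C\sqrt{|B|/R}<\eta$.

All choices are effective. Lemmas \ref{mass} and \ref{solve} are
constructive. The constants $c$, $C_1$, $\chi_*$ and $C$ are obtained from
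upper bounds for finitely many derivatives of explicit elementary functions
on compact sets, and such bounds can be computed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{chaos}]
Since $V$ is bounded, $t_k\to\infty$ and $t_{k+1}-t_k\to0$, the sequence
$q(t_k)$ has the same accumulation points as the curve $q(t)$.

(a) Apply the theorem, through \eqref{poly}, to
$P(u)=(-u_2,u_1)+(4-|u|^2)u$. Every solution except the equilibrium $0$
winds onto the circle $|u|=2$, and $\Xi^{-1}(0)$ is null by (ii). For all
other starts, each of $\theta_1>1$ and $\theta_1<-1$ holds at infinitely
many iterations, while $\zeta\to0$. By \eqref{tilt}, for large $k$ turning
the first coin of index $1$ to heads raises the probability of any parse of
$y_1$ in the first case, and lowers it in the second. So the most probable
parses lie inside and outside $E_1$, respectively.

(b) The Lorenz field with parameters $10$, $28$, $8/3$ is a rational
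polynomial field. By Tucker's theorem \cite{Tucker}, it has a strange
attractor which is the support of an SRB measure. The points whose limit
set is this attractor thus form an invariant Borel set of positive measure.
Apply (i) and (ii).
\end{proof}

\subsection{Computation}

Theorem \ref{universal}(iii) locates the shadowed solution only
approximately. We therefore need a polynomial equation that computes
correctly from a whole ball of initial values. Lemma \ref{machine}
provides one. Its scheme of two alternating registers is due to Branicky
\cite{Branicky}, and polynomial simulations of machines are developed in
\cite{GCB}. We give a proof because every coordinate of the initial value
must be allowed to vary.

\begin{lemma}\label{machine}
From a program that computes a bounded sequence of rationals
$\bar\pi_1,\bar\pi_2,\ldots$ one can compute a rational polynomial field
$P$ on some $\R^d$ and a rational $\eta>0$ with the following property.
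Every solution of $\dot u=P(u)$ with $|u(0)|<\eta$ exists for all $t\ge0$,
its coordinates $u_2,\dots,u_d$ tend to $+\infty$, and $u_1(t)$ has the
same lower and upper limits as $\bar\pi_i$.
\end{lemma}

\begin{proof}
\emph{The machine.} By \cite{Minsky} we can construct a counter machine
with states $0,\dots,m$ that starts in state $0$ with empty counters and
does the following for $i=1,2,\ldots$. It places in its first three
counters numbers $n_1,n_2,n_3$ with $(n_1-n_2)/n_3=\bar\pi_i$ and
$n_3\ge i$. It then passes through six configurations with unchanged
counters, of which the middle two have the \emph{signal states} $m-1$ and
$m$. These states occur at no other time.

Let $\mathbf c_0=0,\mathbf c_1,\dots$ be the successive configurations,
written as integer vectors of state and counters. For such vectors we use
the maximum norm. The increment $\mathbf c_{k+1}-\mathbf c_k$ depends only
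on the state and on which counters vanish. It is therefore an integer
polynomial in finitely many bits $[\ell(\mathbf c_k)>0]$, where each $\ell$
is a coordinate minus a half-integer. Replace each bit by
$\sigma(g\,\ell(X)+\text{offset})$, where $X$ is a real vector, $g>0$, and
the offset is an arbitrary constant in $[-1,1]$. Offsets may differ between
occurrences. We obtain a function $\Phi(X,g)$, bounded by a constant
$C_2\ge1$, with
\begin{equation}\label{bits}
|\Phi(X,g)-(\mathbf c_{k+1}-\mathbf c_k)|\le Ce^{-g/4}
\qquad\text{if }|X-\mathbf c_k|\le\tfrac14 .
\end{equation}

\emph{The equation.} Consider two registers $X,\bar X$ and the system
\begin{gather*}
\dot g=g,\qquad \dot\tau_1=\tau_2,\qquad \dot\tau_2=-\tau_1,\qquad
b=\sigma(g^2\tau_1+\text{offset}),\\
\dot{\bar X}=g\,b\,\bigl(X+\Phi(X,g)-\bar X\bigr),\qquad
\dot X=g\,(1-b)\bigl(\bar X+\Phi(\bar X,g)-X\bigr),\\
\dot u_1=b_*\,(X_1-X_2-X_3u_1).
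\end{gather*}
Here $X_1,X_2,X_3$ are the first three counter coordinates of $X$, and
$b_*$ is the bit ``the state coordinate of $X$ exceeds $m-\frac32$'',
smoothed as above. We start with $g(0)>g_0$, with $\tau(0)$ within
$\frac1{10}$ of $(1,0)$, with $|X(0)|,|\bar X(0)|<\frac18$, and with
$|u_1(0)|<1$. Solutions exist for all $t\ge0$, since the right-hand sides
grow at most linearly in the registers and then in $u_1$. The difference of
the registers satisfies
\[
\frac d{dt}(\bar X-X)
=g\bigl(b\,\Phi(X,g)-(1-b)\Phi(\bar X,g)-(\bar X-X)\bigr),
\]
so $|\bar X-X|\le C_2$ throughout.

\emph{The registers follow the machine.} The zeros of $\tau_1$ cut
$[0,\infty)$ into intervals $T_0,T_1,\dots$ of lengths between $1$ and $4$.
On $T_k$, call $X$ passive and $\bar X$ active if $k$ is even, and
conversely if $k$ is odd. Put $\iota_k=e^{-k}/g_0$, so that
$g\ge1/\iota_k$ on $T_k$. The coefficient $gb$ or $g(1-b)$ of the passive
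register has integral at most
\[
\int_{T_k}g\,e^{1-g^2|\tau_1|}\,dt\le C\iota_k ,
\]
because $g$ varies by a bounded factor on $T_k$, and $|\tau_1|$ is at least
half the distance to its nearest zero. So the passive register moves by at
most $C\iota_k$. The coefficient of the active register has integral at
least $1/\iota_k-C\iota_k$.

Let $d_k$ be the distance of the passive register from $\mathbf c_k$ at the
beginning of $T_k$. As long as $d_k+C\iota_k\le\frac14$, \eqref{bits} shows
that the target of the active register stays within $d_k+C\iota_k$ of
$\mathbf c_{k+1}$. The active register is at all times a weighted average
of its earlier targets and of its value at the beginning of $T_k$. That
value is within $2C_2+1$ of $\mathbf c_{k+1}$, and its weight at the end of
$T_k$ is at most $C\iota_k$. Hence $d_{k+1}\le d_k+C\iota_k$. The constants
are computable and independent of $g_0\ge1$. Choose $g_0$ so large that all
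these errors sum to less than $\frac18$. By induction, on $T_k$ the
register $X$ is within $\frac14$ of $\mathbf c_k$ for even $k$, and within
$\frac14$ of the segment $[\mathbf c_{k-1},\mathbf c_{k+1}]$ for odd $k$.
In particular $X$ and $\bar X$ are $O(1+t)$.

\emph{The output.} Of the two signal configurations of round $i$, one has
an even index $k_i$. Call $T_{k_i-1}\cup T_{k_i}\cup T_{k_i+1}$ the $i$-th
window. Outside the windows $b_*\le Ce^{-g/4}$, so
$|\dot u_1|\le C(1+t)e^{-g/4}(1+|u_1|)$, with an integrable coefficient. In
the $i$-th window $(X_1,X_2,X_3)$ is within $\frac14$ of $(n_1,n_2,n_3)$,
so
\[
\dot u_1=b_*X_3\bigl(\bar\pi_i+O(1/i)-u_1\bigr),\qquad X_3\ge i-\tfrac14 .
\]
The integral of $b_*X_3$ over this window tends to infinity with $i$, since
$b_*\to1$ on $T_{k_i}$. It follows that $u_1$ is bounded, that it changes
by $o(1)$ between windows, and that it equals $\bar\pi_i+o(1)$ at the end
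of the $i$-th window. Inside that window it stays within $o(1)$ of the
interval between $\bar\pi_{i-1}$ and $\bar\pi_i$. So it has the required
lower and upper limits.

\emph{Polynomial form.} Each smoothed bit, and also $b$, has the form
$\sigma(\Pi+\text{offset})$ with $\Pi$ a polynomial in $g,\tau,X,\bar X$.
Replace it by a new variable $\beta$ with
$\dot\beta=\beta(1-\beta)\dot\Pi$, where $\dot\Pi$ is expanded by means of
the equations. The resulting system is polynomial with rational
coefficients. If $\beta(0)\in(0,1)$ and
$|\sigma^{-1}(\beta(0))-\Pi(0)|<1$ for each new variable, then by
uniqueness its solution is one of those just analysed, with these
differences as offsets. The admissible initial values thus form an explicit
non-empty open set, in which we can compute a rational ball whose centre
has $u_1=0$.

Finally, change coordinates by adding $g$ to every coordinate other than
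$g$ and $u_1$. These coordinates were $O(1+t)$ and $g\ge e^t$, so they now
tend to $+\infty$. Translate the image of the centre to the origin, and
shrink the radius as needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compute}]
The numbers
\[
\bar\pi_i=\sinh\sigma^{-1}(\pi_i)=\frac{2\pi_i-1}{2\pi_i(1-\pi_i)}
\]
are rational and bounded. Take $P$ from Lemma \ref{machine} and $V$ from
\eqref{poly}. Apply Theorem \ref{universal} with $\omega=\frac12$ and with
a tolerance so small that $\sinh\Xi(0)$ lies in the ball of Lemma
\ref{machine}. Then $q_j(t)\to1$ for $j\ge2$, and $q_1(t)$ has the same
lower and upper limits as $\pi_i$. The sequence $q(t_k)$ has the same
accumulation points as $q(t)$. The claims follow from Theorem
\ref{universal}(i) with $E=E_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{undecidable}]
(a) The numbers $p^{(k)}(x)$ are computable uniformly in the model and in
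$k$, so Cauchy's criterion is a $\Pi^0_3$ condition. For hardness, recall
that finiteness of a recursively enumerable set is $\Sigma^0_2$-complete
(\cite{Soare}). Every $\Pi^0_3$ statement can thus be put effectively in
the form ``$\mathcal W_j$ is finite for all $j\ge0$'', with uniformly
enumerated sets $\mathcal W_j$. Let $\pi_{2i}=\frac12+2^{-j-2}$, where
$j\le i$ is least such that $\mathcal W_j$ receives a new element at stage
$i$. Let $\pi_{2i}=\frac12$ if there is no such $j$, and let all odd terms
be $\frac12$. This sequence converges if and only if every $\mathcal W_j$
is finite. Now apply Theorem \ref{compute}.

(b) Let $\pi_i=\frac34$ if a given Turing machine halts within $i$ steps,
and $\pi_i=\frac14$ otherwise.

(c) A limit of uniformly computable reals is limit-computable. Conversely,
a limit-computable number in $(0,1)$ is the limit of a computable rational
sequence bounded away from $0$ and $1$, and Theorem \ref{compute} applies.
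\end{proof}

\end{document}
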